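# Sharp Convergence Criteria for the Extended Newton-type Method with a Reflected Divided Difference

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the extended Newton-type method with the divided difference $[2x_{k+1}-x_k,x_k;g]$ for the inclusion $0\in f(x)+g(x)+C$. Here $f$ is smooth, $g$ is only Lipschitz continuous, and $C$ is a closed convex subset of a real Banach space $\mathcal Y$. The steps are minimal up to a factor $\eta$. The condition number $\kappa$ is the product of a Lipschitz constant of the partially linearized function and a Lipschitz-like constant of the associated solution mapping. We prove local linear convergence when $\eta\kappa$ is smaller than the Schäffer constant of $\mathcal Y$. If the domain may be any Banach space, this constant is optimal for every $\mathcal Y$. For $L_p$ spaces of dimension at least two the criterion is optimal for each pair $(\eta,\kappa)$, and for $p=2$ it reads $\eta\kappa<\sqrt2$. For equations between two Hilbert spaces we obtain a larger region of convergence. Finally, for equations with finite $\kappa$, Lipschitz continuous $\nabla f$ and $\eta>1$, convergence is superlinear uniformly in the right-hand side if and only if $g$ is smooth in the sense of Zygmund. It is uniformly quadratic if and only if $g$ has a Lipschitz continuous derivative.

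**Keywords:** Generalized equations, Extended Newton-type method, Divided difference, Lipschitz-like mappings, Schäffer constant, Zygmund smoothness

## 1. Introduction

Let $\mathcal X$ and $\mathcal Y\ne\{0\}$ be real Banach spaces and let $\Omega\subseteq\mathcal X$ be an open ball. We seek $x\in\Omega$ such that

$$0\in f(x)+g(x)+\mathcal F(x),\tag{1}$$

where $f:\Omega\to\mathcal Y$ is Fréchet differentiable, $g:\Omega\to\mathcal Y$ is continuous and $\mathcal F$ is set-valued. Our results concern the case in which $\mathcal F\equiv C$ is a fixed closed convex set. This covers equations, systems of inequalities and conic constraints.

Two implicit ways of treating $g$ by divided differences have been proposed. Their sets of possible steps at $x$ are

$$\begin{aligned}
\mathcal N(x)&=\{d:\ 0\in f(x)+g(x)+(\nabla f(x)+[x+d,x;g])d+\mathcal F(x+d)\},\\
D(x)&=\{d:\ 0\in f(x)+g(x)+(\nabla f(x)+[x+2d,x;g])d+\mathcal F(x+d)\}.
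\end{aligned}$$

The second is due to Jean-Alexis & Piétrus (2008) and was analyzed further by Rashid, Wang & Li (2012). We call its divided difference *reflected*, because $x+2d$ is the reflection of the old iterate in the new one. Rashid (2014) required the step to be nearly minimal, which gives the following algorithm.

---

**Algorithm 1** (The Reflected Method)

Step 1. Fix $\eta\ge1$ and $x_0\in\Omega$, and let $k=0$.

Step 2. Stop if $0\in D(x_k)$.

Step 3. Take any $d_k\in D(x_k)$ with $\|d_k\|\le\eta\operatorname{dist}(0,D(x_k))$.

Step 4. Let $x_{k+1}=x_k+d_k$, increase $k$ by one and return to Step 2.

---

Khaton, Rashid & Hossain (2018) studied the same rule with $\mathcal N$ in place of $D$, and pointed out the relation between the two algorithms. The convergence theorems known for the two are alike. They rest on a Lipschitz-like property together with Lipschitz, Hölder or second order conditions on the divided differences.

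It is well known, however, that such conditions make $g$ continuously differentiable (see Lemma 2.2), whereas the purpose of $g$ is to carry the nonsmooth part of the problem. We therefore ask: *do the two methods still behave alike when $g$ is really nonsmooth, and if not, what decides whether the reflected method converges?*

Let $\kappa$ be the condition number of Definition 3.1 below. The method based on $\mathcal N$ converges for all $\eta$ and $\kappa$ (Remark 3.1). For Algorithm 1 the answer depends on the shape of the unit ball of $\mathcal Y$, through its Schäffer constant $S(\mathcal Y)$.

1. Algorithm 1 is locally convergent if $\eta\kappa<S(\mathcal Y)$. When $\mathcal X$ is unrestricted, no larger constant works, whatever $\mathcal Y$ is (Theorem 3.1 and Corollary 3.1). In particular, good conditioning and nearly minimal steps guarantee convergence exactly when $\mathcal Y$ is uniformly non-square.
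2. If $\mathcal Y$ is a Hilbert space of dimension at least three and $\kappa>\sqrt2$, then for a suitable $\mathcal X$ the method with exactly minimal steps can have attracting cycles arbitrarily near a solution (Theorem 3.4).
3. For equations between two Hilbert spaces, convergence holds in a larger region. For $\eta=1$ it reaches the golden ratio, and the bound on $\eta$ is asymptotically exact as $\kappa\downarrow1$ (Theorem 3.2 and Proposition 3.2).
4. For equations with Lipschitz continuous $\nabla f$, and for $\eta>1$, a uniform superlinear rate is equivalent to a corresponding bound on the second differences of $g$ (Theorem 3.5). In this setting uniform quadratic convergence holds for no nonsmooth $g$.

The closest earlier result known to us belongs to metric fixed point theory. If $f=0$, $C=\{0\}$ and $g$ is a bi-Lipschitz bijection, then Algorithm 1 iterates $x\mapsto\frac12(x+\sigma(x))$, where $\sigma=g^{-1}\circ(-g)$ is a $\kappa$-Lipschitz involution. This iteration converges for $\kappa<2$ in every Banach space and for $\kappa<\sqrt5$ in Hilbert spaces (Goebel, 1970; Goebel & Złotkiewicz, 1971). The argument needs $g^{-1}$ to be single-valued, and our examples show that its Banach space conclusion fails under the Lipschitz-like property alone.

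For explicit secant methods, nondifferentiable terms have been handled by bounding the oscillation of the divided differences (Hernández & Rubio, 2002). A recent Newton-secant method for (1) under a Hölder condition is given by Amaral, Santos, Silva & Souza (2024). Our linear convergence theorems do not require $g$ to be close to a linear operator. Their proofs use approximate metric midpoints, a classical tool of nonlinear Banach space theory (Benyamini & Lindenstrauss, 2000).

Section 2 collects definitions and auxiliary facts. Section 3 contains the convergence theorems, the examples showing their sharpness and the characterization of fast convergence. Section 4 summarizes the results and states what remains open.

## 2. Preliminaries

We write $\mathbb B(x,r)$ for the closed ball with center $x$ and radius $r$, and $t_+=\max\{t,0\}$.

**Definition 2.1.** *A first order divided difference of $g$ at $a,b$ is a bounded linear operator $[a,b;g]$ such that $[a,b;g](a-b)=g(a)-g(b)$.*

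Such operators always exist, by the Hahn–Banach theorem. Since

$$[x+2d,x;g]\,d=\tfrac12\big(g(x+2d)-g(x)\big),\tag{2}$$

the set $D(x)$ does not depend on their choice. It is understood that $x+2d\in\Omega$ for $d\in D(x)$.

**Definition 2.2** (Aubin, 1984). *Let $\Gamma:\mathcal Y\rightrightarrows\mathcal X$ and $\bar x\in\Gamma(0)$. The mapping $\Gamma$ is Lipschitz-like around $(0,\bar x)$ with constant $M$ if there is $r>0$ such that*

$$\operatorname{dist}(a,\Gamma(y'))\le M\|y-y'\|\quad\text{for all }y,y'\in\mathbb B(0,r)\text{ and }a\in\Gamma(y)\cap\mathbb B(\bar x,r).$$

**Definition 2.3.** *The Schäffer constant of $\mathcal Y$ is*

$$S(\mathcal Y)=\inf\big\{\max\{\|u+v\|,\|u-v\|\}:\ \|u\|=\|v\|=1\big\}.$$

Clearly $S(\mathbb R)=2$. For spaces of dimension at least two, the following facts are known (Gao & Lau, 1990; Kato, Maligranda & Takahashi, 2001). One has $1\le S(\mathcal Y)\le\sqrt2$, and $S(\mathcal Y)>1$ if and only if $\mathcal Y$ is uniformly non-square in the sense of James (1964). Moreover,

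$$S(L_p)=\min\{2^{1/p},2^{1-1/p}\},\qquad1\le p\le\infty.\tag{3}$$

**Lemma 2.1.** *For all $u,v\in\mathcal Y$,*

$$\max\{\|u+v\|,\|u-v\|\}\ge S(\mathcal Y)\min\{\|u\|,\|v\|\}.$$

*Proof.* The function $(\alpha,\beta)\mapsto\max_\pm\|\alpha u\pm\beta v\|$ is convex and even in each variable, hence nondecreasing in $|\alpha|$ and $|\beta|$. Shorten the longer of the two vectors to the length of the other and apply Definition 2.3. □

We denote second differences by

$$\Delta g(m,d)=g(m+d)-2g(m)+g(m-d).$$

The next lemma is classical. We include its short proof.

**Lemma 2.2.** *Let $g$ be Lipschitz continuous near $\bar x$ and let $0<\gamma\le1$. Then $\Delta g(m,d)=O(\|d\|^{1+\gamma})$ uniformly for $m$ near $\bar x$ if and only if $g$ is of class $C^{1,\gamma}$ near $\bar x$.*

*Proof.* The "if" part follows from the mean value inequality. Conversely, fix $x$ near $\bar x$ and put $Q_j(d)=2^j(g(x+2^{-j}d)-g(x))$. Then

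$$Q_j(d)+Q_j(d')-Q_{j+1}(d+d')=2^j\Delta g\big(x+2^{-j-1}(d+d'),\,2^{-j-1}(d-d')\big),$$

and the right side is $O(2^{-j\gamma}\|d-d'\|^{1+\gamma})$. Taking $d'=0$ shows that $Q_j(d)$ has a limit $T_xd$, and that

$$g(x+d)-g(x)-T_xd=O(\|d\|^{1+\gamma})$$

uniformly in $x$. The same identity shows that $T_x$ is additive. Since $g$ is Lipschitz continuous, $T_x$ is a bounded linear operator, and so $T_x=\nabla g(x)$. Finally, let $\|d\|=\|x-x'\|$. Expanding $g(x'+d)-g(x')$ at $x$ and at $x'$ gives $(T_x-T_{x'})d=O(\|d\|^{1+\gamma})$, which is the Hölder estimate. □

We shall also use two extension theorems. A nonexpansive map from a subset of a Hilbert space into a Hilbert space has a nonexpansive extension to the whole space (Kirszbraun, 1934). A complete $\mathbb R$-tree is hyperconvex, and is therefore a nonexpansive retract of every metric space containing it isometrically (Kirk, 1998).

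## 3. Convergence Analysis of the Reflected Method

From now on $\mathcal F\equiv C$ is a nonempty closed convex set, $\bar x\in\Omega$ solves (1), and $\nabla f$ is continuous at $\bar x$. Put

$$h=f+g,\qquad h_x(z)=f(x)+\nabla f(x)(z-x)+g(z),\qquad\mathcal G_x=h_x+C.$$

The residual is $\rho(x)=\operatorname{dist}(0,h(x)+C)$. Note that $h_x(x)=h(x)$. By (2),

$$d\in D(x)\iff0\in\tfrac12\big(h_x(x)+h_x(x+2d)\big)+C.\tag{4}$$

**Definition 3.1.** *Let $\kappa\ge1$. Problem (1) is $\kappa$-conditioned at $\bar x$ if there are $L,M>0$ with $LM\le\kappa$ such that $h_{\bar x}$ is $L$-Lipschitz near $\bar x$ and $\mathcal G_{\bar x}^{-1}$ is Lipschitz-like around $(0,\bar x)$ with constant $M$.*

A *step at $x$* is a vector $d\in D(x)$ with $\|d\|\le\eta\operatorname{dist}(0,D(x))$. We call Algorithm 1 *locally convergent* if, for all $x_0$ in some neighborhood of $\bar x$, every iterate satisfies $D(x_k)\ne\emptyset$ and every infinite sequence of iterates converges to a solution.

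If $x$ is not a solution, then $\operatorname{dist}(0,D(x))>0$ by (4) and continuity. Thus for $\eta>1$ a step exists whenever $D(x)\neq\emptyset$. For $\eta=1$, Step 3 also requires the distance to be attained, as it is near $\bar x$ when $\dim\mathcal X<\infty$.

The first lemma is a standard perturbation result; compare Lemma 3.2 of Khaton, Rashid & Hossain (2018). We give the proof to show that no smoothness of $g$ is involved.

**Lemma 3.1.** *Let $L,M$ be as in Definition 3.1, and let $L'>L$, $M'>M$ and $\varepsilon>0$. For all sufficiently small $r>0$ and all $x,a\in\mathbb B(\bar x,r)$:*

(i) *$h_x$ is $L'$-Lipschitz on $\mathbb B(\bar x,r)$, and $\|h(a)-h_x(a)\|\le\varepsilon\|a-x\|$;*

(ii) *$\operatorname{dist}(a,\mathcal G_x^{-1}(y'))\le M'\|y-y'\|$ whenever $y,y'\in\mathbb B(0,r)$ and $y\in\mathcal G_x(a)$.*

*Proof.* Part (i) follows from the continuity of $\nabla f$ at $\bar x$ and the mean value inequality.

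For (ii), choose $M_1>M$ and $\theta>0$ with $M_1\theta<1$ and $M_1/(1-M_1\theta)\le M'$. For small $r$, the affine map $P=h_x-h_{\bar x}$ is $\theta$-Lipschitz and $\|P(\bar x)\|\le\varepsilon r$. Start from $a_0=a\in\mathcal G_{\bar x}^{-1}(y-P(a_0))$ and choose successively

$$a_{j+1}\in\mathcal G_{\bar x}^{-1}(y'-P(a_j)),\qquad\|a_{j+1}-a_j\|\le M_1(M_1\theta)^j\|y-y'\|.$$

The points $a_j$ stay in $\mathbb B(\bar x,(1+2M')r)$, and all arguments of $\mathcal G_{\bar x}^{-1}$ are $O(r)$. For small $r$, the Lipschitz-like property therefore permits each choice. Since $C$ is closed, the limit of $(a_j)$ lies in $\mathcal G_x^{-1}(y')$. Its distance from $a$ is at most $M'\|y-y'\|$. □

**Lemma 3.2.** *In the setting of Lemma 3.1, for all $x$ near $\bar x$,*

$$\operatorname{dist}(0,D(x))\le M'\rho(x).\tag{5}$$

*Suppose in addition that, for some $q<1$, every step $d$ at every $x$ near $\bar x$ satisfies $\rho(x+d)\le q\rho(x)$. Then Algorithm 1 is locally convergent, and the limit $x^*$ of a sequence started near $\bar x$ satisfies*

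$$\frac{\rho(x_k)}{L'+\varepsilon}\le\|x_k-x^*\|\le\frac{\eta M'}{1-q}\,\rho(x_k).\tag{6}$$

*Proof.* By Lemma 3.1(i), $h$ and $\rho$ are $(L'+\varepsilon)$-Lipschitz near $\bar x$. As $\rho(\bar x)=0$, we may assume $\rho(x)<r$.

Take $y\in h(x)+C$ with $\|y\|\le r$, and let $z\in\mathcal G_x^{-1}(-y)$. Both $y-h_x(x)$ and $-y-h_x(z)$ lie in $C$, and so does their average. By (4), $(z-x)/2\in D(x)$. Lemma 3.1(ii) now gives $\operatorname{dist}(0,D(x))\le M'\|y\|$, and (5) follows on taking the infimum over $y$.

Let (5) and the additional hypothesis hold on $\mathbb B(\bar x,\delta)$, where $\delta\le r$. All $x_0$ near $\bar x$ satisfy

$$\|x_0-\bar x\|+\frac{\eta M'\rho(x_0)}{1-q}\le\delta.$$

By induction the iterates stay in this ball, with $\rho(x_{k+1})\le q\rho(x_k)$ and $\|d_k\|\le\eta M'\rho(x_k)$. Hence they converge to a zero of $\rho$. Summation gives the upper bound in (6), and the Lipschitz continuity of $\rho$ gives the lower bound. □

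**Remark 3.1.** Lemma 3.1 also gives $\operatorname{dist}(0,\mathcal N(x))\le M'\rho(x)$, and $\rho(x+d)\le\varepsilon\|d\|$ for small $d\in\mathcal N(x)$. Since $\varepsilon$ is arbitrary, the method based on $\mathcal N$ converges locally and superlinearly for all $\eta$ and $\kappa$. The restrictions found below are thus caused by the reflection.

### 3.1 Linear Convergence

**Theorem 3.1.** *Suppose that (1) is $\kappa$-conditioned at $\bar x$ and that*

$$\eta\kappa<S(\mathcal Y).$$

*Then Algorithm 1 is locally convergent. For each $q\in(\eta\kappa/S(\mathcal Y),1)$, all sequences started close enough to $\bar x$ satisfy $\rho(x_{k+1})\le q\rho(x_k)$. If $\mathcal Y$ is a Hilbert space and $\eta\kappa<\sqrt2$, this holds for each $q\in(\sqrt{\eta^2\kappa^2-1},1)$.*

*Proof.* Choose $L'>L$ and $M'>M$ such that $K=\eta L'M'$ is slightly larger than $\eta\kappa$ and still below $S(\mathcal Y)$. Let $d$ be a step at a point $x$ near $\bar x$ with $\rho(x)>0$. By (5), $L'\|d\|\le K\rho(x)$, so we may assume that $x+2d\in\mathbb B(\bar x,r)$. Put

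$$c=\tfrac12\big(h_x(x)+h_x(x+2d)\big),\qquad u=h_x(x)-c,\qquad v=h_x(x+d)-c.$$

By (4), $-c\in C$. Therefore

$$\|u\|\ge\rho(x),\qquad\rho(x+d)\le\|v\|+\varepsilon\|d\|\le\|v\|+\varepsilon\eta M'\rho(x).\tag{7}$$

We have $v-u=h_x(x+d)-h_x(x)$ and $v+u=h_x(x+d)-h_x(x+2d)$. Consequently

$$\|v\pm u\|\le L'\|d\|\le K\rho(x).\tag{8}$$

Lemma 2.1 gives

$$\min\{\|u\|,\|v\|\}\le\frac{K}{S(\mathcal Y)}\,\rho(x)<\|u\|,$$

so $\|v\|\le K\rho(x)/S(\mathcal Y)$. In a Hilbert space, (8) and the parallelogram law give $\|u\|^2+\|v\|^2\le K^2\rho(x)^2$, and hence $\|v\|\le\sqrt{K^2-1}\,\rho(x)$.

If $K$ is close enough to $\eta\kappa$ and $\varepsilon$ is small enough, (7) yields $\rho(x+d)\le q\rho(x)$. Lemma 3.2 completes the proof. □

For an equation, the Lipschitz-like property allows us to increase the residual as well as to decrease it. When the domain is also a Hilbert space, this gives more. For $\kappa>1$, put

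$$H(\kappa)=\sqrt{\frac{2\kappa^2-1}{\kappa^2-1}}>\sqrt2.$$

**Theorem 3.2.** *Let $\mathcal X$ and $\mathcal Y$ be Hilbert spaces, let $C=\{0\}$, and let (1) be $\kappa$-conditioned at $\bar x$ with $\kappa>1$. If $\eta\kappa<H(\kappa)$, then Algorithm 1 is locally convergent. For $\eta=1$ this condition is $\kappa<(1+\sqrt5)/2$.*

*Proof.* The condition is equivalent to $(1-\kappa^{-2})(\eta^2\kappa^2-1)<1$. Choose $L'>L$ and $M'>M$ so that $\kappa_1=L'M'>\kappa$ also satisfies it.

Keep the notation $x,d,c,u,v$ of the preceding proof. Now $c=0$, so $h_x(x)=u$, $h_x(x+2d)=-u$ and $\|u\|=\rho(x)$. Put $m=x+d$ and $s=1/(\kappa_1^2-1)$. Since $h_x(m)=v$, Lemma 3.1(ii) shows that, for $x$ near $\bar x$,

$$\operatorname{dist}\big(m,h_x^{-1}((1+s)v)\big)\le M's\|v\|.$$

Let $a\in\mathbb B(\bar x,r)$ satisfy $h_x(a)=(1+s)v$. The parallelogram law in both spaces gives

$$\begin{aligned}
(1+s)^2\|v\|^2+\|u\|^2&=\tfrac12\|h_x(a)-h_x(m-d)\|^2+\tfrac12\|h_x(a)-h_x(m+d)\|^2\\
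&\le L'^2\big(\|a-m\|^2+\|d\|^2\big).
\end{aligned}$$

Take the infimum over $a$, and use (5) and the identity $(1+s)^2-\kappa_1^2s^2=(1-\kappa_1^{-2})^{-1}$. We obtain

$$\|v\|^2\le(1-\kappa_1^{-2})(\eta^2\kappa_1^2-1)\,\rho(x)^2.$$

Now (7) with small $\varepsilon$ and Lemma 3.2 give local convergence. For $\eta=1$ the condition becomes $\kappa-\kappa^{-1}<1$. □

### 3.2 Sharpness of the Criteria

In all the examples, $f=0$, $C=\{0\}$, $\bar x=0$, and $g$ is defined on the whole space. Thus $d\in D(x)$ means that $g(x+2d)=-g(x)$.

Equip $\mathbb R^3$ with the norm $\|\cdot\|_1$. We use a closed path $(p_k)$ along six edges of the unit cube, with indices taken modulo $6$, and the reflected points $p_k'=2p_{k+1}-p_k$:

| $k$ | 0 | 1 | 2 | 3 | 4 | 5 |
|---|---|---|---|---|---|---|
| $p_k$ | $(0,0,0)$ | $(1,0,0)$ | $(1,1,0)$ | $(1,1,1)$ | $(0,1,1)$ | $(0,0,1)$ |
| $p_k'$ | $(2,0,0)$ | $(1,2,0)$ | $(1,1,2)$ | $(-1,1,1)$ | $(0,-1,1)$ | $(0,0,-1)$ |

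The isometry $(\xi_1,\xi_2,\xi_3)\mapsto(1-\xi_3,\xi_1,\xi_2)$ raises all indices by one. Given vectors $b_k,b_k'\in\mathcal Y$, define

$$\psi(\xi)=\sum_{k=0}^5\Big((1-\|\xi-p_k\|_1)_+\,b_k+(1-\|\xi-p_k'\|_1)_+\,b_k'\Big).\tag{9}$$

**Lemma 3.3.** *We have $\psi(p_k)=b_k$ and $\psi(p_k')=b_k'$, and $\psi$ vanishes outside $\mathbb B(0,5)$. For every seminorm $N$ on $\mathcal Y$,*

$$N(\psi(\xi)-\psi(\zeta))\le\Lambda_N\|\xi-\zeta\|_1,\qquad\Lambda_N=\max_{k,\pm}\big\{N(b_{k+1}\pm b_k),\,N(b_{k+1}\pm b_k')\big\}.$$

*Proof.* The twelve centers are distinct integer points of norm at most $4$. This gives the first assertions.

Two of the open unit balls about the centers meet only if the centers are at distance $1$. The only such pairs are $\{p_k,p_{k+1}\}$ and $\{p_k',p_{k+1}\}$, so no three of the balls have a common point.

Hence any segment splits into finitely many pieces, on each of which all terms of (9) vanish except those of one such pair. On a piece of length $t$, the increment of $\psi$ is $\alpha b_{k+1}+\beta b_k$ or $\alpha b_{k+1}+\beta b_k'$, with $|\alpha|,|\beta|\le t$. By convexity, its seminorm is at most $\Lambda_Nt$. □

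We now let small copies of $\psi$ accumulate at the origin. For $j\ge1$, put $o_j=(2^{-j},0,0)$ and $s_j=4^{-j}/100$, and define

$$\Psi(\xi)=\sum_{j\ge1}s_j\,\psi\big((\xi-o_j)/s_j\big).$$

The balls $\mathbb B(o_j,10s_j)$ are disjoint. Therefore the partial sums, and hence $\Psi$, obey the Lipschitz bounds of Lemma 3.3. Also, $\Psi(\xi)=O(\|\xi\|_1^2)$.

For $\kappa\ge1$ and a positive number $\lambda\ge\Lambda_{\|\cdot\|}$, set

$$\mathcal X=\mathbb R^3\times\mathcal Y,\qquad\|(\xi,w)\|=\lambda\|\xi\|_1+\kappa\|w\|,\qquad g(\xi,w)=\Psi(\xi)+w.\tag{10}$$

The map $g$ is $1$-Lipschitz and Fréchet differentiable at $0$. Changing $w$ alone shows that $g^{-1}$ is Lipschitz-like with constant $\kappa$. Thus the equation $g(x)=0$ is $\kappa$-conditioned at $0$.

Algorithm 1 commutes with the change of variables $(\xi,w)\mapsto(o_j+s_j\xi,s_jw)$, and it is unaffected by dividing $g$ by $s_j$. These operations turn $g$ into

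$$G(\xi,w)=\tilde\psi(\xi)+w,$$

where $\tilde\psi=\psi$ on $\mathbb B(0,10)$ and $\tilde\psi$ obeys the same Lipschitz bounds. We use only these two properties of $\tilde\psi$. Each cycle found for $G$ therefore gives cycles for $g$ in every neighborhood of $0$.

**Theorem 3.3.** *Let $\eta,\kappa\ge1$, let $u,v\in\mathcal Y$ be unit vectors, and put $\lambda=\max_\pm\|u\pm v\|$. Assume one of the following:*

(a) *$\eta\ge\lambda$;*

(b) *$\eta\kappa\ge\lambda\mu$, where $\mu$ satisfies $\max\{|\alpha|,|\beta|\}\le\mu\|\alpha u+\beta v\|$ for all real $\alpha,\beta$.*

*Then there is a $\kappa$-conditioned equation of the form (10) for which every neighborhood of $\bar x$ contains a sequence of period six generated by Algorithm 1.*

*Proof.* Let $y_k=u$ for even $k$ and $y_k=v$ for odd $k$. Take $b_k=y_k$ and $b_k'=-y_k$, so that $\Lambda_{\|\cdot\|}=\lambda$. Put $x_k=(p_k,0)$ and $d_k=x_{k+1}-x_k$. Then

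$$G(x_k)=y_k\ne0,\qquad G(x_k+2d_k)=-y_k,\qquad\|d_k\|=\lambda.$$

It remains to show that $\|d\|\ge\lambda/\eta$ for each $d\in D(x_k)$. Such a vector satisfies

$$G(x_k+2d)-G(x_k)=-2y_k.\tag{11}$$

Since $G$ is $1$-Lipschitz, $\|d\|\ge1$. This settles case (a).

In case (b), the Hahn–Banach theorem gives $\phi\in\mathcal Y^*$ with $\phi(y_k)=1$, $\phi(y_{k+1})=0$ and $\|\phi\|\le\mu$. For $N=|\phi|$ we have $\Lambda_N=1$. Hence $\phi\circ G$ is Lipschitz with constant $\max\{1/\lambda,\mu/\kappa\}\le\eta/\lambda$. Applying $\phi$ to (11) gives $\|d\|\ge\lambda/\eta$. □

Call a pair $(\eta,\kappa)\in[1,\infty)^2$ *safe for $\mathcal Y$* if Algorithm 1 with parameter $\eta$ is locally convergent on every $\kappa$-conditioned problem with values in $\mathcal Y$, for every Banach space $\mathcal X$.

**Corollary 3.1.**

(i) *For every $\mathcal Y$, the constant $S(\mathcal Y)$ is the largest number $s$ such that all pairs with $\eta\kappa<s$ are safe.*

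(ii) *If $\mathcal Y$ is an $L_p$ space of dimension at least two, where $1\le p\le\infty$, then $(\eta,\kappa)$ is safe if and only if $\eta\kappa<\min\{2^{1/p},2^{1-1/p}\}$.*

(iii) *A safe pair with $\eta\kappa>1$ exists if and only if $\mathcal Y$ is uniformly non-square.*

*Proof.* All the sufficiency statements follow from Theorem 3.1 and (3). We prove necessity.

(i) If $s>S(\mathcal Y)$, choose $u,v$ with $\lambda<s$. By Theorem 3.3(a), the pair $(\lambda,1)$ is not safe.

(ii) Take disjointly supported unit vectors $e_1,e_2$. For $p\ge2$ let $u=e_1$ and $v=e_2$. For $p\le2$ let $u,v=2^{-1/p}(e_1\pm e_2)$. Then $\lambda$ equals the number in (3). The norm $\|\alpha u+\beta v\|$ is even in each variable, so we may take $\mu=1$ in Theorem 3.3(b).

(iii) If $S(\mathcal Y)=1$, choose $u,v$ with $\lambda<2$ as close to $1$ as desired. A norming functional $\phi$ of $u$ satisfies $|\phi(v)|\le\lambda-1$. Thus $\|\alpha u+\beta v\|\ge(2-\lambda)|\alpha|$ when $|\alpha|\ge|\beta|$, and symmetrically in the other case. So we may take $\mu=1/(2-\lambda)$, and Theorem 3.3(b) excludes every pair with $\eta\kappa>1$. □

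In Theorem 3.3 the algorithm may have other steps available besides those of the cycle. The next theorem shows that the threshold $\sqrt2$ does not depend on an unfavorable choice among steps, or on exceptional starting points.

**Theorem 3.4.** *Let $\mathcal Y$ be a Hilbert space of dimension at least three, let $\eta=1$, and let $\kappa>\sqrt2$. There is a $\kappa$-conditioned equation of the form (10) with the following property. Every neighborhood of $\bar x$ contains a nonempty open set of starting points from which Algorithm 1 generates exactly one sequence, and this sequence approaches a cycle of period six containing no solution.*

*Proof.* Fix $\lambda\in(\sqrt2,\kappa)$. Let $y_0,y_1,y_2$ be orthonormal, and put $y_{k+3}=-y_k$. For small $\theta>0$, define $w_0=0$ and $w_{k+1}=w_k-\theta y_k$. This sequence has period six, and $\|w_k\|\le2\theta$. Take

$$b_k=y_k-w_k,\qquad b_k'=-y_k-w_k+2\theta y_k.$$

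Let $\psi^0$ be the function (9) for $\theta=0$. By Lemma 3.3, $\psi-\psi^0$ is $8\theta$-Lipschitz, and $\Lambda_{\|\cdot\|}\le\sqrt2+8\theta\le\lambda$ for small $\theta$. Note that $G(p_k,w_k)=y_k$.

Consider a point $x=(\xi,w)$ for which

$$\delta=\max\{\lambda\|\xi-p_k\|_1,\ \|w-w_k\|\}$$

is small. The points $x+2d$ with $d\in D(x)$ are exactly the points $(\zeta,-G(x)-\tilde\psi(\zeta))$ with $\zeta\in\mathbb R^3$. For such a point, $2\|d\|$ equals

$$J(\zeta)=\lambda\|\zeta-\xi\|_1+\kappa\|G(x)+w+\tilde\psi(\zeta)\|.$$

We claim that $p_k'$ is the unique minimizer of $J$.

Put $b=G(x)+w+b_k'$. Then $\|b-2\theta y_k\|\le3\delta$. Hence, for fixed $\theta$, the unit vector $\phi=b/\|b\|$ tends to $y_k$ as $\delta\to0$. Define

$$\tau=8\theta+\lambda\|\phi-y_k\|,\qquad t=\|\zeta-p_k'\|_1,\qquad\alpha(\zeta)=1+\langle y_k,\psi^0(\zeta)\rangle.$$

Since $\|b+b'\|\ge\|b\|+\langle\phi,b'\rangle$ for every $b'\in\mathcal Y$, we have for $\zeta\in\mathbb B(0,10)$

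$$J(\zeta)-J(p_k')\ge\lambda\big(\|\zeta-\xi\|_1-\|p_k'-\xi\|_1\big)+\kappa\alpha(\zeta)-\kappa\tau t.\tag{12}$$

The function $\alpha-1$ consists of four terms of (9), no two of which are nonzero at the same point. Those centered at $p_k$ and $p_{k+3}'$ have coefficient $1$, and those centered at $p_k'$ and $p_{k+3}$ have coefficient $-1$. In particular, $\alpha$ is $1$-Lipschitz and $\alpha(p_k)=2$. We also have $\|p_k-p_k'\|_1=2$ and $\|p_k-p_{k+3}\|_1=3$. There are three cases.

*Case 1: $0<t\le1/2$.* Here $\alpha(\zeta)=t$. By (12) and the triangle inequality,

$$J(\zeta)-J(p_k')\ge(\kappa-\lambda-\kappa\tau)t.$$

*Case 2: $t>1/2$ and $\|\zeta-p_k\|_1\le5/2$.* Here $t\le9/2$ and $\|\zeta-p_{k+3}\|_1\ge1/2$, so $\alpha(\zeta)\ge1/2$. Moreover, $\|\zeta-p_k\|_1-2\ge-\alpha(\zeta)$. By (12),

$$J(\zeta)-J(p_k')\ge\tfrac12(\kappa-\lambda)-2\delta-\tfrac92\kappa\tau.$$

*Case 3: $\|\zeta-p_k\|_1>5/2$.* The definition of $J$ gives directly

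$$J(\zeta)-J(p_k')\ge\tfrac12\lambda-2\delta-\kappa\|b\|.$$

Choose first $\theta$ and then $\delta_0>0$ so small that all three bounds are positive for every $k$ whenever $\delta<\delta_0$. This proves the claim.

The next iterate is therefore unique, and it equals

$$\xi_+=\tfrac12(\xi+p_k'),\qquad w_+=-\tfrac12\big(\psi(\xi)+b_k'\big).$$

Since $p_{k+1}=\frac12(p_k+p_k')$ and $w_{k+1}=-\frac12(b_k+b_k')$, we obtain

$$\max\{\lambda\|\xi_+-p_{k+1}\|_1,\ \|w_+-w_{k+1}\|\}\le\delta/2.$$

By induction, the iterates approach the cycle $(p_k,w_k)$. □

Below the threshold, the Hilbert space rate in Theorem 3.1 is attained.

**Proposition 3.1.** *Let $\mathcal Y$ be a Hilbert space of dimension at least two, and let $\eta,\kappa\ge1$ satisfy $1<\eta\kappa<\sqrt2$. Put $q=\sqrt{\eta^2\kappa^2-1}$. There is a $\kappa$-conditioned equation on a Banach space for which Algorithm 1 generates a sequence $x_k\to\bar x$ with $\rho(x_k)=q^k$.*

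*Proof.* Put $K=\eta\kappa$, and let $(e_j)_{j\ge0}$ be the standard basis of $\ell_1$. Define

$$a_k=-K\sum_{j\ge k}q^je_j,\qquad a_k'=2a_{k+1}-a_k,\qquad T=\{0\}\cup\bigcup_{k\ge0}[a_k,a_k'].$$

Each segment begins at the midpoint of the preceding one and uses a new coordinate. Hence $T$, with the metric of $\ell_1$, is a compact $\mathbb R$-tree. Let $R:\ell_1\to T$ be a nonexpansive retraction.

Let $u_k$ alternate between two orthonormal vectors of $\mathcal Y$. Define $\chi:T\to\mathcal Y$ by $\chi(0)=0$, $\chi(a_k)=q^ku_k$ and $\chi(a_k')=-q^ku_k$, and extend it affinely to each half of each segment. Each half of $[a_k,a_k']$ has length $Kq^k$, and $1+q^2=K^2$. Therefore $\chi$ is $1$-Lipschitz, and each of its two coordinates is $(1/K)$-Lipschitz.

On $\ell_1\times\mathcal Y$ with the norm $\|\xi\|_1+\kappa\|w\|$, let $g(\xi,w)=\chi(R\xi)+w$. The equation $g(x)=0$ is $\kappa$-conditioned, and $\langle u_k,g\rangle$ is $(1/\kappa)$-Lipschitz. At $x_k=(a_k,0)$ this gives $\operatorname{dist}(0,D(x_k))\ge\kappa q^k$. The vector $x_{k+1}-x_k$ lies in $D(x_k)$ and has length $\eta\kappa q^k$, so it is a step. □

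Our last example shows that Theorem 3.2 gives the admissible range of $\eta$ within a factor $\kappa$.

**Proposition 3.2.** *Let $\kappa>1$ and $\eta\ge H(\kappa)$. There is a $\kappa$-conditioned equation from Euclidean $\mathbb R^4$ to Euclidean $\mathbb R^2$ for which every neighborhood of $\bar x$ contains a sequence of period four generated by Algorithm 1.*

*Proof.* Identify $\mathbb R^2$ with $\mathbb C$. Put

$$c=\sqrt{1-\kappa^{-2}},\qquad\ell=\sqrt{c^2+c^{-2}},\qquad a=\frac{i/c-c}{i-1}.$$

The points $\xi_k=ai^k$ form a square of side $\ell$, with $\xi_{k+1}-\xi_k=(i/c-c)i^k$. Let $\xi_k'=2\xi_{k+1}-\xi_k$, and define

$$\chi(\xi_k)=\xi_k,\qquad\chi(\xi_k')=\xi_k-2ci^k.$$

We check that $\chi$ is nonexpansive on these eight points. It preserves the distances among the $\xi_k$, and also the distance $\ell$ between $\xi_k'$ and $\xi_{k+1}$. Every other pair is at distance at least $\sqrt2\,\ell$. Since $\operatorname{Re}a=(c+1/c)/2\ge c$, we have $|a-2c|\le|a|=\ell/\sqrt2$. Thus all values of $\chi$ lie in a disc of diameter $\sqrt2\,\ell$.

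Put $s_j=4^{-j}/(12\ell)$ for $j\geq1$. Define $\Psi(0)=0$ and $\Psi(2^{-j}+s_j\xi)=s_j\chi(\xi)$, where $\xi$ runs over the eight points. A point of the $j$th copy is at distance at least $2^{-j-1}-4\ell s_j\ge2\ell s_j$ from $0$ and from all later copies. The corresponding values differ by at most $2\ell s_j$. So $\Psi$ is nonexpansive, and Kirszbraun's theorem extends it to $\mathbb C$.

Let $g(\xi,w)=c\Psi(\xi)+w/\kappa$. By the Cauchy–Schwarz inequality, $g$ is $1$-Lipschitz, and $g^{-1}$ is Lipschitz-like with constant $\kappa$. For fixed $j$, put

$$x_k=\big(2^{-j}+s_j\xi_k,\ s_j\kappa(i^k-c\xi_k)\big),\qquad d_k=x_{k+1}-x_k=s_ji^k\,(i/c-c,\ -1/\kappa).$$

Then $g(x_k)=s_ji^k$ and $g(x_k+2d_k)=-s_ji^k$. Moreover, $\|d_k\|=s_j\sqrt{1+c^{-2}}=s_jH(\kappa)$. Since $g$ is $1$-Lipschitz, $\operatorname{dist}(0,D(x_k))\ge s_j$. Hence $d_k$ is a step. □

Let $\eta^*(\kappa)$ be the supremum of the values of $\eta$ that give local convergence on all $\kappa$-conditioned equations between Hilbert spaces. For $1<\kappa<(1+\sqrt5)/2$, we have shown that $H(\kappa)/\kappa\le\eta^*(\kappa)\le H(\kappa)$. In particular,

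$$\eta^*(\kappa)=(\kappa^2-1)^{-1/2}+O(\sqrt{\kappa-1})\qquad\text{as }\kappa\downarrow1.$$

### 3.3 Superlinear and Quadratic Convergence

Let $C=\{0\}$. We apply Algorithm 1 to the equations $h(x)=y$ with $y$ near $0$, and write $\rho_y(x)=\|h(x)-y\|$. A *modulus* is a nondecreasing function $\omega:[0,\infty)\to[0,\infty)$ that tends to $0$ at $0$. Consider two properties.

- **Z($\omega$):** $\|\Delta g(m,d)\|\le\omega(\|d\|)\|d\|$ for all $(m,d)$ near $(\bar x,0)$.
- **Q($\omega$):** for all $(x,y)$ near $(\bar x,0)$, every step $d$ at $x$ for the equation $h=y$ satisfies $\rho_y(x+d)\le\omega(\rho_y(x))\rho_y(x)$.

Property Z($\omega$), for some modulus, is uniform smoothness in the sense of Zygmund (1945). By the proof of Lemma 3.2, Q($\omega$) implies that the iterates converge and that their errors are comparable with their residuals. It thus expresses Q-superlinear convergence that is uniform in the starting point, the right-hand side and the choice of steps. If $\omega(t)$ is a multiple of $t^\gamma$, we speak of *uniform order $1+\gamma$*.

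**Theorem 3.5.** *Let $C=\{0\}$ and $\eta>1$. Suppose that (1) is $\kappa$-conditioned at $\bar x$ for some $\kappa$, and that $\nabla f$ is Lipschitz continuous near $\bar x$. There is a constant $A$ such that each of Z($\omega$) and Q($\omega$) implies the other property with the modulus $t\mapsto A(\omega(At)+t)$. Consequently:*

(i) *Algorithm 1 converges uniformly superlinearly if and only if $g$ is uniformly Zygmund smooth near $\bar x$;*

(ii) *for $0<\gamma\le1$, it has uniform order $1+\gamma$ if and only if $g$ is of class $C^{1,\gamma}$ near $\bar x$.*

*Proof.* Fix $L',M',r$ as in Lemma 3.1. Let $\nu$ be a Lipschitz constant of $\nabla f$ near $\bar x$, and decrease $r$ so that it applies on $\mathbb B(\bar x,r)$ and $3\nu r\le1$. For $x,m,a\in\mathbb B(\bar x,r)$ we then have

$$\|h_x(a)-h_m(a)\|\le\tfrac\nu2\|x-m\|^2+\nu\|x-m\|\|a-x\|\le\|x-m\|.\tag{13}$$

A step $d$ at $x$ for the equation $h=y$ satisfies $y=\frac12(h_x(x)+h_x(x+2d))$. Hence

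$$h(x+d)-y=\big(f(x+d)-f(x)-\nabla f(x)d\big)-\tfrac12\Delta g(x+d,d).\tag{14}$$

Assume Z($\omega$). Lemma 3.1(ii), applied to the values $h(x)$ and $2y-h(x)$, gives $\|d\|\le\eta M'\rho_y(x)$. By (14),

$$\rho_y(x+d)\le\tfrac12\big(\nu\|d\|+\omega(\|d\|)\big)\|d\|.$$

This is property Q with a modulus of the stated form.

Now assume Q($\omega$). This controls second differences only along nearly minimal steps, and we must recover them in all directions. We proceed in three parts.

*Part 1: the estimate for admissible pairs.* Call a pair $(x,z)$ *admissible* if

$$\|z-x\|\le\eta\|a-x\|\quad\text{whenever }h_x(a)=h_x(z).$$

For such a pair, $(z-x)/2$ is a step at $x$ for the right-hand side $y=\frac12(h_x(x)+h_x(z))$. If the pair is near $(\bar x,\bar x)$, then $y$ is near $0$ and $\rho_y(x)\le\frac12L'\|z-x\|$. Put

$$E(x,z)=g(x)+g(z)-2g\big(\tfrac12(x+z)\big).$$

By (14) and Q($\omega$), admissible pairs near $(\bar x,\bar x)$ satisfy

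$$\|E(x,z)\|\le L'\|z-x\|\,\omega(L'\|z-x\|)+\nu\|z-x\|^2.\tag{15}$$

*Part 2: a product of two balls consisting of admissible pairs.* Fix $\eta_1\in(1,\eta)$ and a unit vector $u\in\mathcal Y$, and put

$$B=1+M'(2+L'),\qquad R=\frac{L'(\eta B+2)}{\eta-\eta_1}.$$

Let $m$ be near $\bar x$ and let $t>0$ be small. All points of $\mathcal X$ used below lie within $O(t)$ of $m$, so Lemma 3.1 applies to them. Put

$$y_1=h(m)+Rtu,\qquad\delta=\operatorname{dist}(m,h_m^{-1}(y_1)).$$

Lemma 3.1 gives $Rt/L'\le\delta\le M'Rt$. Choose $p$ with $h_m(p)=y_1$ and $\|p-m\|\le\eta_1\delta$.

We claim that every pair $(x,z)\in\mathbb B(m,t)\times\mathbb B(p,t)$ is admissible. Otherwise, there is a point $a$ with $h_x(a)=h_x(z)$ and $\eta\|a-x\|<\|z-x\|$. By (13),

$$\|h_m(a)-y_1\|\le\|h_m(a)-h_x(a)\|+\|h_x(z)-h_m(z)\|+\|h_m(z)-h_m(p)\|\le(2+L')t.$$

Lemma 3.1(ii) then gives $\delta\le\|m-a\|+M'(2+L')t\le\|a-x\|+Bt$. Therefore

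$$\eta(\delta-Bt)<\|z-x\|\le\eta_1\delta+2t.$$

This means that $\delta<Rt/L'$, a contradiction.

*Part 3: arbitrary directions.* Given a small $d\ne0$, apply Part 2 with $t=\|d\|$. As in the classical treatment of Pexider's functional equation, we compare pairs having the same midpoint:

$$\Delta g(m,d)=E(m+d,p-d)-E(m,p)+E(m-d,p)-E(m,p-d).$$

All four pairs are admissible, and the points of each pair are at distance at most $(\eta M'R+2)\|d\|$. Now (15) gives property Z with a modulus of the stated form.

Assertion (i) follows at once, and (ii) follows from Lemma 2.2. □

**Remark 3.2.** The necessity statements require $\eta>1$. On $\mathbb R^2$ with the $\ell_1$ norm, let $f=0$ and $g(\xi,w)=\frac12|\xi|+w$. The exactly minimal step changes only $w$ and solves the equation at once, although $g$ is not Zygmund smooth.

**Remark 3.3.** Part (i) covers maps that are not differentiable at the solution. An example on $\mathbb R$ is $g(x)=2x+x\sin\log\log(1/|x|)$, with $g(0)=0$. Near $0$ its derivative lies between two positive constants and has vanishing mean oscillation, which implies Z($\omega$) for some modulus.

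## 4. Concluding Remarks

For a Lipschitz continuous $g$ and a constant closed convex $\mathcal F$, the extended Newton-type methods based on $\mathcal N$ and on $D$ behave differently. The first converges superlinearly under the Lipschitz-like property alone. The second is guaranteed to converge when $\eta\kappa<S(\mathcal Y)$, and this constant is optimal for every $\mathcal Y$ when the domain is unrestricted. For equations with Lipschitz continuous $\nabla f$ and $\eta>1$, its uniform superlinear rate is determined by the second differences of $g$.

Three matters are not settled here. We have not treated nonconstant $\mathcal F$. For a general space $\mathcal Y$ we have found the best bound on the product $\eta\kappa$, but not the whole set of safe pairs, which Corollary 3.1 describes for $L_p$ spaces. We also do not know whether the golden ratio in Theorem 3.2 is optimal for $\eta=1$.
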